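# The exact cost of an honest confidence band with sequential design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian regression over a known Hölder ball, of any smoothness and dimension. The design points are chosen sequentially, and sampling must end with a band of prescribed width, of order $r$, whose error probability is at most $\delta$ over the whole ball. For every $f$ strictly inside the ball, we find the exact asymptotic number of observations needed at $f$, and over $L^2$ neighbourhoods of $f$ of radius $o(r)$, when $r$ and $\delta$ tend to $0$ at arbitrary relative speeds. It is $T_r(f)\log(K/\delta)$, where $T_r(f)$ is the value of a design problem in optimal recovery and $K\ge1$ measures the size of the neighbourhood. When $f$ is smoother than the ball requires, a procedure which knows neither $f$ nor $K$ attains this number within any prescribed factor $1+\varepsilon$. At such functions the usual logarithm of sup norm estimation disappears, and a band costs asymptotically no more than pointwise intervals. With $m$ batches and a fixed $\delta<1/3$, the logarithm is replaced by its $m$th iterate. For Lipschitz functions on an interval and a constant width, the optimal design density is proportional to $1-f'^2/L^2$.

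## 1. Introduction

A curve is known more precisely where there are more data. When the statistician decides where to observe, the natural question is the converse one: the precision is prescribed, and one asks how many observations it requires and where they should be taken. We answer this question function by function.

The observations are
$$Y_i=f(X_i)+\sigma\xi_i,\qquad i\ge1, \tag{1.1}$$
where the $\xi_i$ are i.i.d. standard Gaussian, and $X_i\in[0,1]^d$ may depend on the earlier observations and on an independent random seed. The function $f$ belongs to a Hölder ball $\Sigma$ with smoothness $s$ and radius $L$. When $d=1$ and $X_1,\dots,X_n$ are i.i.d. with a positive Hölder density $\mu$, Gaïffas (2007) proved that the sharp normalisation of the sup norm error is
$$\omega L^{1/(2s+1)}\Big(\frac{2\sigma^2}{2s+1}\,\frac{\log n}{n\mu(x)}\Big)^{s/(2s+1)}, \tag{1.2}$$
where $\omega$ is the constant (2.6) below. This formula converts an amount of data into a precision. It describes the worst case over $\Sigma$. However, if the design is fixed in advance and a band has to be valid over $\Sigma$, the logarithm must be paid even when $f=0$.

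With a sequential design the conversion is different. The factor $\log n$ gives way to the logarithm of the number of places where $f$ cannot be predicted from a coarser scale, and the constant depends on the local shape of $f$. We determine both exactly, for bands which remain valid over the whole of $\Sigma$.

## 2. Results

Let $s,L,\sigma>0$. Write $s=k+\alpha$ with $k$ an integer and $\alpha\in(0,1]$. Cubes are closed, with sides parallel to the axes. For a cube $D$, or for $D=\mathbb R^d$, we put
$$[f]_D:=\sup_{x\ne y\in D}\frac{|\nabla^kf(x)-\nabla^kf(y)|}{|x-y|^\alpha},$$
with Euclidean norms, and we omit $D$ when it is the domain of $f$. Let $\Sigma:=\{f\in C^k([0,1]^d):[f]\le L\}$. We call $f\in\Sigma$ *smoother* if it is Hölder of some order larger than $s$, with any constant.

The shape of the band is a fixed continuous function $\rho>0$ on $[0,1]^d$. A *procedure* consists of a sampling rule, a stopping time $N$ which is almost surely finite under every $f\in\Sigma$, and an estimator $\hat f$. It is *honest* if
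$$\sup_{f\in\Sigma}\mathbb P_f\big\{|\hat f(x)-f(x)|>r\rho(x)\text{ for some }x\big\}\le\delta. \tag{2.1}$$
Throughout, $0<\delta\le1/2$, and limits are taken as $r\to0$. We set
$$h:=(r/L)^{1/s},\qquad n_r:=2\sigma^2r^{-2}h^{-d}.$$

Two quantities govern the sample size. Let $I\subset[0,1]^d$ be a cube. We say that a finite measure $\nu$ on $I$ *certifies* $f$ if, for all functions $f_1,f_2$ on $I$,
$$[f_i]_I\le L\ \text{ and }\int(f_i-f)^2d\nu\le2\sigma^2\ \ (i=1,2)\quad\Longrightarrow\quad|f_1-f_2|\le2r\rho\ \text{ on }I. \tag{2.2}$$
The first quantity, $T_r(f,I)$, is the infimum of the masses of such measures. We write $T_r(f)$ when $I=[0,1]^d$. If $[f]<L$, it is of order $n_r$, see (4.3).

The second quantity counts irregularities. Let $\ell:=\log^2(1/h)$ and cut $[0,1]^d$ into $\lceil1/(\ell h)\rceil^d$ equal cubes, called *patches*. Let $\mathcal P_r$ be the set of functions which coincide on each patch with a polynomial $p$ of degree at most $s$ with $[p]\le L$. Then
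$$K_r(f):=1+h^{-d}\min\Big\{1,\ \inf_{p\in\mathcal P_r}\int\Big(\frac{|f-p|}r-\frac1\ell\Big)_+^2dx\Big\}.$$
Finally, let $\Sigma(f_0,\tau):=\{f\in\Sigma:\|f-f_0\|_2\le\tau\}$. If $f_0$ is smoother, Taylor's formula gives, for $r$ small, some $p\in\mathcal P_r$ with $|f_0-p|\le r/\ell$. Hence $K_r(f_0)=1$, and more generally
$$K_r(f)\le1+\tau^2r^{-2}h^{-d}\quad\text{for all }f\in\Sigma(f_0,\tau). \tag{2.3}$$

**Theorem 1 (Upper bound).** *Let $\varepsilon,\lambda\in(0,1)$. There are $A,r_0>0$ such that, for $r\le r_0$ and any $\delta$, the procedure of section 4, suitably tuned, is honest and satisfies*
$$\mathbb E_fN\le(1+\varepsilon)\,T_r(f_0)\log\frac{K_r(f)}\delta+An_r \tag{2.4}$$
*whenever $[f_0]\le\lambda L$ and $f\in\Sigma(f_0,r/A)$. Moreover, (2.4) holds for every $f\in\Sigma$ with $T_r(0)$ in place of $T_r(f_0)$. The procedure does not depend on $f_0$.*

In particular, for fixed $\delta$ we have $\mathbb E_fN=O(n_r)$ at every smoother function, with no logarithm. In the next theorem, $N(I)$ is the number of observations taken in $I$.

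**Theorem 2 (Lower bound).** *Fix $\lambda<1$ and a cube $I\subset[0,1]^d$. Let $f_0$, $\tau\ge0$ and $\delta$, which may depend on $r$, satisfy*
$$[f_0]\le\lambda L,\qquad\tau=o(r),\qquad K/\delta\to\infty,\quad\text{where }K:=1+\tau^2r^{-2}h^{-d}. \tag{2.5}$$
*Then any honest procedures satisfy*
$$\sup_{f\in\Sigma(f_0,\tau)}\mathbb E_fN(I)\ge(1-\delta-o(1))\,T_r(f_0,I)\log\frac K\delta .$$
*When $\tau=0$, this remains true if (2.1) is only required at each point $x$ separately.*

**Corollary 1.** *Under (2.5),*
$$\inf_{\text{honest}}\ \sup_{f\in\Sigma(f_0,\tau)}\mathbb E_fN\ \sim\ (1-\delta)\,T_r(f_0)\log\frac K\delta .$$

Suppose that $\delta\to0$. By (2.3), the procedure of theorem 1 attains this value within a factor $1+\varepsilon+o(1)$ for every fixed smoother $f_0$ with $[f_0]\le\lambda L$, and for every $\tau=o(r)$. By the last sentence of theorem 2, simultaneous coverage then costs no more at $f_0$ than pointwise coverage. The same procedure attains the value for arbitrary $f_0$ with $[f_0]\le\lambda L$ as soon as $\log(K/\delta)\sim\log(h^{-d}/\delta)$, for instance when $\tau=r/\log(1/r)$.

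We now compute $T_r$. Let
$$\omega:=\sup\{v(0):[v]_{\mathbb R^d}\le1,\ \|v\|_2\le1\}. \tag{2.6}$$

**Theorem 3 (Optimal design density).** *Let $f$ be fixed, with $[f]<L$. We have $T_r(f,I)\sim n_r\int_I\gamma$ for every cube $I$ in the two following cases.*

*(i) Either $f=0$, or $s$ is not an integer and $f$ is smoother. Then $\gamma(x)=(\omega/\rho(x))^{2+d/s}$.*

*(ii) $s=d=1$. Then $\gamma(x)=\frac32\big(1-f'(x)^2/L^2\big)\rho(x)^{-3}$.*

*In both cases, if $\delta\to0$ and honest procedures satisfy $\mathbb E_fN\sim T_r(f)\log(1/\delta)$, then $\mathbb E_fN(I)/\mathbb E_fN\to\int_I\gamma\big/\int\gamma$ for every cube $I$.*

The last result measures how much feedback is needed to remove the logarithm. An *$m$-batch procedure with budget $n$* takes at most $n$ observations in $m$ batches. The design of a batch depends only on the earlier batches and on the seed. The procedure may abstain from answering. It is honest if, under every $f\in\Sigma$, it returns a band which misses $f$ with probability at most $\delta$. We write $\log_m$ for the $m$th iterate of the logarithm.

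**Theorem 4 (Batches).** *Fix $m\ge1$ and $\delta<1/3$, and let $r$ be small enough.*

*(i) There is an honest $m$-batch procedure with budget $O(n_r\log_m(1/r))$ which answers with probability tending to $1$ under every smoother $f$.*

*(ii) If $[f_0]<L$, any honest $m$-batch procedure which answers with probability at least $1-\delta$ under $f_0$ has budget at least $c\,n_r\log_m(1/r)$, where $c>0$ does not depend on $r$.*

## 3. Discussion

**Literature.** The sharp minimax constant in sup norm is due to Korostelev (1993) and Donoho (1994), and for random designs to Bertin (2004) and Gaïffas (2007). The spatially dependent width and the localisation of the lower bound to a subcube are taken from the last paper. Sequential designs do not improve the minimax $L^2$ rate over a Hölder ball (Castro et al., 2005). They can help when the smoothness varies in space (Bull, 2013).

Honest intervals and bands do not adapt to extra smoothness, see Low (1997), Genovese and Wasserman (2008) and Hoffmann and Nickl (2011). The usual remedy is to remove functions from the model, as in Giné and Nickl (2010). Theorems 1 and 4 show that feedback gains the logarithm without removing any function. Nothing more can be gained in order, see the end of section 8.

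For a fixed finite-dimensional problem and $\delta\to0$, formulas of the type $T\log(1/\delta)$ go back to Chernoff (1959). See also Garivier and Kaufmann (2016) and, when several answers are correct, Degenne and Koolen (2019). Estimating first and then sampling from the design which is optimal for the estimate is an idea of Kiefer and Sacks (1963). Zhao (2026) obtains a formula of this type for the certified maximisation of a Lipschitz function, and identifies the sampling density up to constants, exactly in a flat case. In our problem the number of local questions grows like $h^{-d}$, while $\delta$ may tend to $0$ arbitrarily slowly. The multiplicity term can then dominate $\log(1/\delta)$, and it has to be determined too.

That sequential sampling replaces the logarithm of the dimension by that of the sparsity is known for sparse vectors, see Haupt et al. (2011), Castro (2014) and Malloy and Nowak (2014). Iterated logarithms appear in batched bandit problems in Agarwal et al. (2017). We borrow these two ideas. Here, however, sparsity is not assumed, and the band has to be valid when it fails.

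**Optimal recovery.** In Donoho (1994), the statistical problem is reduced to recovering a function from data perturbed by a deterministic error of bounded $L^2$ norm. Condition (2.2) is a local version of this problem, in which the data are equal to $f$ and the measure defining the norm is to be chosen. To compare with (1.2), let $n=T_r(f)\log(K/\delta)$ and $\mu=\gamma/\int\gamma$. In case (i) of theorem 3,
$$r\rho(x)\sim\omega L^{d/(2s+d)}\Big(\frac{2\sigma^2\log(K/\delta)}{n\mu(x)}\Big)^{s/(2s+d)} .$$
For $d=1$, fixed $\delta$ and the largest value $K\asymp h^{-1}$, this is (1.2). In case (ii),
$$r\rho(x)\sim\Big(\frac{3\sigma^2L\,(1-f'(x)^2/L^2)\log(K/\delta)}{n\mu(x)}\Big)^{1/3}.$$
Thus fewer observations are needed where $f$ is steep. There, the Lipschitz constraint forces any deviation from $f$ to be wide, which makes it easier to exclude.

**About theorem 1.** The procedure first guesses $f$ at a coarse scale, and then checks the guess block by block. Where the guess is right, the check cannot produce an error, whatever its level. A union bound is therefore needed only over the blocks where the guess is wrong. Their number is unknown, but a cheap audit finds each of them with probability at least $1/2$, and this is enough to set the level.

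**About the assumptions.** The parameters $s$, $L$ and $\sigma$ are known, and the lower bounds concern functions strictly inside the ball. When $K/\delta$ stays bounded we obtain the order of the sample size but not its constant. For integer $s$ we have no closed form for $T_r(f)$ beyond theorem 3. The constant $A$ is large, and the procedure is meant to establish the bound rather than to be used as it stands.

## 4. Construction of a procedure

We work with $g(t):=f(ht)/r$ on $\Omega:=[0,1/h]^d$, so that $[g]=[f]/L$. We still write $\rho$ for $\rho(h\,\cdot)$. The *cost* of one observation is $r^2/(2\sigma^2)$, so that $n_r$ observations cost the volume $|\Omega|$. The letter $C$ denotes constants which depend only on $d,s,\rho,\lambda$. The letter $A$ denotes constants which may also depend on $\varepsilon$.

Let $\rho_0:=\frac12\min\rho$ and $\rho_1:=2\max\rho$. A *tolerance* is a function with values in $[\rho_0,\rho_1]$. For a cube $D$, let $\Sigma_D:=\{g:[g]_D\le1\}$. For a measure $w$ on $D$ with mass $|w|$, put $\|v\|_w^2:=\int v^2dw$ and
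$$\mathcal B_D(g,w):=\{g'\in\Sigma_D:\|g'-g\|_w\le1\}.$$
We say that $w$ certifies $g$ within $\rho'$ if any two members of this set differ by at most $2\rho'$ at every point. Let $V_D(g,\rho')$ be the infimum of $|w|$ over such measures. We omit $\rho'$ when $\rho'=\rho$. Then $T_r(f,I)=2\sigma^2r^{-2}V_{I/h}(g)$.

Suppose that $D$ has side at least $1/2$ and that $[v]_D\le2$. Taylor's formula on small subcubes and the equivalence of norms on polynomials give two facts, with constants independent of $D$. First, for every $\eta>0$,
$$\|v\|_\infty\le\eta+C_\eta\|v\|_{L^2(D)}. \tag{4.1}$$
Second,
$$\text{a bound on }\|v\|_\infty\text{ bounds }\nabla v,\dots,\nabla^kv\text{ and the modulus of continuity of }v. \tag{4.2}$$
By (4.1), there is $C_0$ such that $C_0\int_Dv^2\le1$ implies $|v|\le\rho_0/2$ on $D$.

We also fix a smooth compactly supported $\psi$ with $0\le\psi\le\psi(0)=2\rho_1+1$ and $[\psi]\le1-\lambda$. It is obtained by dilating a bump. We write $\psi_x:=\psi(\cdot-x)$. For every tolerance $\rho'$,
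$$V_D(g,\rho')\le V_D(0,\rho')\le C_0|D|,\qquad\text{and}\qquad V_D(g,\rho')\ge|D|/C\ \text{ if }[g]_D\le\lambda. \tag{4.3}$$
The first inequality holds because half the difference of two members of $\mathcal B_D(g,w)$ belongs to $\mathcal B_D(0,w)$. The second follows from the definition of $C_0$. For the third, a certifying measure satisfies $\|\psi_x\|_w^2>1$ for all $x\in D$, and we integrate over $x$.

A *block* is a cube with side in $[R,2R]$. We put $W:=2C_0(2R)^d$. The next two lemmas are proved in section 5.

**Lemma 1.** *Let $\varepsilon\in(0,1)$ and let $R$ be large enough. If $[g]\le\lambda$ and a cube $\Omega'\subset\Omega$ is tiled by blocks $D$, then*
$$V_{\Omega'}(g)\le\sum_DV_D(g)\le(1+C\varepsilon)V_{\Omega'}(g).$$

**Lemma 2.** *Given $R$ and $\varepsilon\in(0,1)$, the following holds for $\eta$ small enough. Let $D$ be a block, $G$ a finite $\eta$-dense subset of $D$, and $g,\tilde g\in\Sigma_D$ with $\|g-\tilde g\|_\infty\le\eta$. Then $\tilde g$ is certified by a measure on $G$ of mass at most $(1+\varepsilon)V_D(g)$.*

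Fix $\varepsilon\le1/8$. Take $R\ge1$ from lemma 1. Take $\eta$ from lemma 2, with $\eta\sqrt W\le\varepsilon$ and $3\eta\le\rho_0$. Tile $\Omega$ by $M$ equal blocks, each with an $\eta$-dense grid $G$ of bounded cardinality. Put $J:=\lceil8\log M\rceil$. The procedure uses two operations on a block $D$, always with fresh observations.

A **sketch** is an estimate $\tilde g\in\Sigma_D$ with $\mathbb P\{\|\tilde g-g\|_\infty>\eta\}\le\varepsilon$ for all $g\in\Sigma_D$, obtained from a fixed design of cost at most $A$. To get one, average repeated observations on a fine grid and interpolate by piecewise polynomials of degree $k$, so that the error is at most $\eta/3$ with probability at least $1-\varepsilon$. Then take the first element of a fixed countable dense subset of $\Sigma_D$ which is within $\eta/2$ of the result, or $0$ if there is none.

A **trial at level $a\ge0$** starts with a sketch $\tilde g$. By lemma 2, we choose a measure $w$ on $G$ which certifies $\tilde g$, with $|w|\le(1+\varepsilon)V_D(\tilde g)\le W$. Let $u:=(1-2\varepsilon)^{-3}(a+A_0)$, with $A_0$ a large constant. At each $t\in G$ with $w\{t\}>0$, take $\lceil2\sigma^2r^{-2}u\,w\{t\}\rceil$ observations, and let $Z(t)$ be their mean divided by $r$. The trial *succeeds* if
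$$\|Z-\tilde g\|_w\le2\varepsilon .$$
Its output is then the midpoint of the upper and lower envelopes of $\mathcal B_D(\tilde g,w)$.

The procedure has three phases.

*Guess.* Cut each rescaled patch into $\lceil\ell\rceil^d$ equal cells. Their side is in $[1/2,1]$ for $r$ small. Take $\lceil\sigma^2/r^2\rceil$ observations at the centre of each cell. On each patch, let $g^*$ be the least squares polynomial of degree at most $s$ for the values $Y_i/r$.

*Audit.* Say that a sketch *agrees* if it is within $2\eta$ of $g^*$ on its block. In each block, take sketches until more of them agree than disagree, with a maximum of $J$ sketches. Flag the block if this has not happened. Let $\hat K$ be the number of flags. The audit is interrupted if its total cost reaches $\varepsilon MJ$.

*Certification.* Put
$$\hat a:=\log\frac{8(\hat K+1)}\delta,\qquad a^*:=\log\frac{4M}\delta .$$
The guess is *trusted* if the audit was not interrupted and $\hat K+1\le M/J^3$. A *guided* trial is a trial which succeeds only if, in addition, its sketch is within $4\eta$ of $g^*$. In each block we do the following, and we stop at the first success.

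1. If the guess is trusted, make guided trials at levels $\hat a+2\log j$, for $j=1,\dots,J$.
2. Make ordinary trials at levels $a^*+2\log j$, for $j=1,2,\dots$

The estimator on the block is the output of the successful trial.

## 5. Proof of theorem 1

We prove (2.4) with $C\varepsilon$ in place of $\varepsilon$, which is enough. We fix $f\in\Sigma$ and take $r$ small.

**Step 1: one trial.** A trial at level $a$ has three properties.

(P1) It succeeds with an output which is not within $\rho$ of $g$ with probability at most $e^{-a}$.

(P2) With probability at least $1-2\varepsilon$, it succeeds and $\|\tilde g-g\|_\infty\le\eta$.

(P3) Its expected cost is at most $(V_D(g)+C\varepsilon|D|)\,a+A$.

Indeed, given the sketch, $2u\|Z-g\|_w^2$ is stochastically smaller than a $\chi^2$ variable with $|G|$ degrees of freedom. The output is correct whenever $\|g-\tilde g\|_w\le1$. So a wrong success requires $\|Z-g\|_w>1-2\varepsilon$. By the exponential Markov inequality, this has probability at most $(2\varepsilon)^{-|G|/2}e^{-a-A_0}$, and (P1) follows for $A_0$ large.

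For $A_0$ large we also have $\mathbb P\{\|Z-g\|_w>\varepsilon\}\le\varepsilon$. Since $\eta\sqrt W\le\varepsilon$, we get (P2).

Finally, lemma 2 gives $|w|\le(1+\varepsilon)^2V_D(g)$ when $\|\tilde g-g\|_\infty\le\eta$, and $|w|\le2C_0|D|$ in all cases. This gives (P3).

**Step 2: the guess and the audit.** Let $B_1$ and $B_3$ be the numbers of blocks on which $\sup|g^*-g|$ exceeds $\eta$ and $3\eta$ respectively. The following lemma is proved at the end of the section.

**Lemma 3.** *Uniformly over $f\in\Sigma$, we have $\mathbb EB_1\le A(K_r(f)-1)+o(1)$.*

In the rest of the proof, $K\ge1$ is any number such that $\mathbb EB_1\le AK$. Thus $K=K_r(f)$ is allowed. For the analysis, we define $\hat K$ and $\hat a$ from the audit run to its end, even if it is interrupted.

We condition on $g^*$. In a block with $\sup|g^*-g|\le\eta$, each sketch agrees with probability at least $3/4$. By Hoeffding's inequality, no majority has appeared after $j$ sketches with probability at most $e^{-j/8}$. Such a block therefore uses at most $9$ sketches on average, and it is flagged with probability at most $1/M$. Hence
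$$\mathbb E(\hat K+1)\le AK,\qquad\mathbb E(\text{cost of the full audit})\le A(M+KJ). \tag{5.1}$$

In a block with $\sup|g^*-g|>3\eta$, each sketch agrees with probability at most $1/4$. By the gambler's ruin formula, a majority ever appears with probability at most $1/3$. So $\hat K$ dominates a binomial variable with parameters $B_3$ and $1/2$. For such a variable $X$ we have $\mathbb E(X+1)^{-1}\le2/(B_3+1)$. Thus
$$\mathbb E\frac{B_3}{\hat K+1}\le2. \tag{5.2}$$

**Step 3: honesty.** By (P2), $N$ is almost surely finite. Since $\sum j^{-2}<2$, (P1) shows that the ordinary trials produce an error with probability at most $2Me^{-a^*}=\delta/2$.

Consider a successful guided trial in a block with $\sup|g^*-g|\le3\eta$. It has $\|\tilde g-g\|_\infty\le7\eta$, hence $\|\tilde g-g\|_w\le7\varepsilon\le1$. Its output is therefore always correct. By (P1) and (5.2), the guided trials of the other blocks produce an error with probability at most $\mathbb E(2B_3e^{-\hat a})\le\delta/2$. This proves (2.1).

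**Step 4: the number of observations.** Let $\bar a:=\hat a$ if the guess is trusted, and $\bar a:=a^*$ otherwise. Then
$$\bar a\le a^*,\qquad\bar a\le\hat a+J\,\mathbf 1\{\text{not trusted}\}. \tag{5.3}$$

We condition on the first two phases. Consider a sequence of trials at levels $a+2\log j$, each failing with probability at most $2\varepsilon$. By (P3), its expected cost is at most $(V_D(g)+C\varepsilon|D|)a+A$. By (P2), this applies to the ordinary trials. It also applies to the guided trials of a block with $\sup|g^*-g|\le3\eta$, and these all fail with probability at most $(2\varepsilon)^J\le1/M$.

When the guess is trusted, each of the $B_3$ other blocks costs at most $AJa^*$ on average. By (5.2), $\mathbb E(B_3\mathbf 1\{\text{trusted}\})\le2M/J^3$. So the expected cost of the certification is at most
$$\Big(\sum_DV_D(g)+C\varepsilon|\Omega|\Big)\mathbb E\bar a+AM+A(1+M/J^2)a^*.$$
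Since $a^*\le J+\log(1/\delta)$, the last term is at most $\varepsilon M(1+\log(1/\delta))$.

Suppose first that $K\le M/J^4$. By (5.1), the audit costs at most $AM$ on average, and by Markov's inequality the guess is not trusted with probability at most $A/J$. Then (5.1), (5.3) and Jensen's inequality give $\mathbb E\bar a\le\log(K/\delta)+A$.

Suppose next that $K>M/J^4$. Then $\bar a\le a^*\le(1+\varepsilon)\log(K/\delta)$. Because of the interruption rule, the audit costs at most $\varepsilon MJ+A\le C\varepsilon M\log K$.

The guess costs at most $C|\Omega|$, and $M\le|\Omega|$. In both cases we obtain
$$\frac{r^2}{2\sigma^2}\,\mathbb E_fN\le\Big(\sum_DV_D(g)+C\varepsilon|\Omega|\Big)\log\frac K\delta+A|\Omega|. \tag{5.4}$$
By (4.3) and lemma 1, the bracket is at most $(1+C\varepsilon)V_\Omega(0)$. This proves the bound with $T_r(0)$.

Now let $g_0$ be the rescaled version of $f_0$. By (4.1), the number of blocks on which $\sup|g-g_0|>\eta$ is at most
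$$A\|g-g_0\|_2^2=A\,r^{-2}h^{-d}\|f-f_0\|_2^2. \tag{5.5}$$
This is at most $\varepsilon M$ if $\|f-f_0\|_2/r$ is below a small constant. On the other blocks, $V_D(g)\le(1+\varepsilon)V_D(g_0)$ by lemma 2. By (4.3) and lemma 1, the bracket in (5.4) is then at most $(1+C\varepsilon)V_\Omega(g_0)$. This proves (2.4). $\square$

It remains to prove lemmas 1, 2 and 3. We begin with three deterministic results, which are also used in sections 6 and 7.

**Lemma 4.** *For every $\varepsilon>0$ there is $c\in(0,\rho_0/2]$ such that $V_D(g,\rho'-c)\le(1+\varepsilon)V_D(g,\rho')$ for all cubes $D$ of side at least $1$, all $g$ with $[g]_D\le\lambda$ and all tolerances $\rho'$.*

*Proof.* Let $w$ certify $g$ within $\rho'$. Let $\kappa\in(0,1)$ and $\Gamma\ge1$. Cut $D$ into equal cells of side in $[1/2,1]$. Call a cell *heavy* if $\|\psi_x\|_w>\Gamma$ for some $x$ in it. Since $\psi$ is bounded and compactly supported, there are at most $C|w|/\Gamma^2$ heavy cells.

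Let $w'$ be the sum of $(1-\kappa)^{-2}w$ and of $C_0$ times the Lebesgue measure of the heavy cells. For $\kappa$ small and $\Gamma$ large, $|w'|\le(1+\varepsilon)|w|$.

Take $g+v_1$ and $g+v_2$ in $\mathcal B_D(g,w')$. On heavy cells, $|v_1-v_2|\le\rho_0$. Let $x$ be any other point, and put $\beta:=\kappa/\Gamma$ and $\Delta:=v_1(x)-v_2(x)$. We have $\Delta\le2\rho_1$, because $w'\ge w$. By convexity, the functions
$$g+(1-\beta)v_1+\beta\psi_x\quad\text{and}\quad g+(1-\beta)v_2-\beta\psi_x$$
belong to $\mathcal B_D(g,w)$. Hence $(1-\beta)\Delta+2\beta\psi(0)\le2\rho'(x)$, which gives $\Delta\le2\rho'(x)-2\beta$. We take $c:=\min(\beta,\rho_0/2)$. $\square$

**Lemma 5.** *Let $\theta\in(0,1)$ and $U>0$. There is $b\ge1$ with the following property. Call core of a cube $D$ the set of its points at distance at least $3b$ from $\partial D$. Every cube of side larger than $6b$ carries a smooth function $0\le\chi_D\le1$, supported in its interior and equal to $1$ on its core, such that*
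$$\Big[g+\theta\sum_D\chi_Dv_D\Big]\le1$$
*whenever $g$ is defined on a cube or on $\mathbb R^d$ with $[g]\le\lambda$, the $D$ are finitely many non-overlapping such cubes in its domain, $g+v_D\in\Sigma_D$ and $\|v_D\|_\infty\le U$.*

*Proof.* Choose $\chi_D$ equal to $0$ within distance $b$ of $\partial D$, with derivatives of orders $1,\dots,k+1$ bounded by $C/b$. Since $[v_D]\le2$, (4.2) and Leibniz's formula give
$$\nabla^k(\chi_Dv_D)=\chi_D\nabla^kv_D+E,$$
where $|\nabla^kv_D|\le C_U$, and the sup norm and Lipschitz constant of $E$ are at most $C_U/b$.

We bound the increment of the $k$th derivative between two points $t$ and $t'$. If $|t-t'|\ge b$, it is at most $\lambda|t-t'|^\alpha+4C_U$, which is at most $|t-t'|^\alpha$ for $b$ large. If $|t-t'|<b$, either neither point is in the support of a $\chi_D$, and there is nothing to prove, or both lie in the same $D$. In the second case, writing $\Delta$ for increments, the increment equals
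$$(1-\theta\chi_D(t))\,\Delta\nabla^kg+\theta\chi_D(t)\,\Delta\nabla^k(g+v_D)+\theta\,\Delta\chi_D\,\nabla^kv_D(t')+\theta\,\Delta E .$$
Its norm is at most $\{1-(1-\theta)(1-\lambda)+CC_Ub^{-\alpha}\}|t-t'|^\alpha$. The bracket is at most $1$ for $b$ large. $\square$

**Lemma 6.** *Let $\varepsilon,c>0$ and let $R$ be large enough. There are constants $U$ and $m_0$ such that, for every $g$ with $[g]_\Omega\le\lambda$ and every family of non-overlapping blocks $D\subset\Omega$, one can find sets $\mathcal V_D$ with the following properties. Each $\mathcal V_D$ consists of at most $m_0$ functions, bounded by $U$ and vanishing outside the interior $D^\circ$ of $D$. Moreover:*

*(a) $g+\sum_Dv_D\in\Sigma_\Omega$ for any choice of $v_D\in\mathcal V_D\cup\{0\}$.*

*(b) Let $\rho'$ be a tolerance and $w$ a measure. If any two $v\in\mathcal V_D$ with $\|v\|_w\le1$ differ by at most $2\rho'$ on $D$, then $w(D^\circ)\ge V_D(g,\rho'+c)-\varepsilon|D|$.*

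*Proof.* By (4.1), choose $U$, independent of $R$, such that $[v]_D\le2$ and $\frac\varepsilon2\int_Dv^2\le1$ imply $\|v\|_\infty\le U$. Choose $\theta<1$ with $\rho_1(1/\theta-1)\le c/2$, and take $b$ from lemma 5. Let $w_0$ have density $\varepsilon/2$ on the core of $D$ and $\varepsilon/2+C_0$ on the rest of $D$. For $R$ large, $|w_0|\le\varepsilon|D|$.

Choose $\eta'\le c/2$ with $\theta(1+\eta'\sqrt W)\le1$. By (4.2), the set $\{v:g+v\in\Sigma_D,\ \|v\|_\infty\le U\}$ contains an $\eta'$-net for the sup norm, of cardinality at most some $m_0$ independent of $g$ and $D$. Let $\mathcal V_D$ consist of the functions $\theta\chi_Dv'$ with $v'$ in this net. Then (a) follows from lemma 5.

For (b), we may assume that $w$ is carried by $D^\circ$. We may also assume $|w|\le W$, since $V_D\le W$. It suffices to show that $w+w_0$ certifies $g$ within $\rho'+c$. Let $g+v_1$ and $g+v_2$ belong to $\mathcal B_D(g,w+w_0)$. Outside the core, $|v_i|\le\rho_0/2$ by the definition of $C_0$. Since $\|v_i\|_\infty\le U$, there are $v_i'$ in the net within $\eta'$ of $v_i$, and
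$$\|\theta\chi_Dv_i'\|_w\le\theta(1+\eta'\sqrt W)\le1.$$
On the core we therefore have $\theta|v_1'-v_2'|\le2\rho'$. Hence $|v_1-v_2|\le2\rho'/\theta+2\eta'\le2(\rho'+c)$. $\square$

**Proof of lemma 1.** A sum of measures which certify $g$ on the blocks certifies it on $\Omega'$. This gives the first inequality.

For the second, take $c$ from lemma 4, and let $w$ certify $g$ on $\Omega'$ within $\rho-c$. By lemma 6(a), $w$ satisfies the hypothesis of lemma 6(b) with $\rho'=\rho-c$. Summing over the blocks, we obtain
$$\sum_DV_D(g)\le V_{\Omega'}(g,\rho-c)+\varepsilon|\Omega'|.$$
We conclude by lemma 4 and (4.3). $\square$

**Proof of lemma 2.** Choose $\kappa\in(0,1/2)$ with $(1+\kappa)(1-2\kappa)^{-2}\le1+\varepsilon$. Adding constants to $g$ shows that $V_D(g)>0$. So there is a measure $w$ which certifies $g$, with $|w|\le(1+\kappa)V_D(g)\le W$. Let $w'$ be obtained by moving its mass to the nearest points of $G$. It suffices to prove that
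$$\mathcal B_D\big(\tilde g,(1-2\kappa)^{-2}w'\big)\subset\mathcal B_D(g,w).$$

Let $g+v$ belong to the first set. If $\eta\sqrt W\le\kappa$, then $\|v\|_{w'}\le1-\kappa$. Put $v^*:=v\min(1,3\rho_1/\|v\|_\infty)$. By convexity, $g+v^*\in\Sigma_D$. By (4.2), for $\eta$ small, $v^*$ varies by at most $\kappa/\sqrt W$ over distances at most $\eta$. Hence $\|v^*\|_w\le\|v^*\|_{w'}+\kappa\le1$.

Thus $g+v^*$ and $g$ both belong to $\mathcal B_D(g,w)$. This forces $\|v^*\|_\infty\le2\rho_1$, so that $v=v^*$. $\square$

**Proof of lemma 3.** If $K_r(f)=1+h^{-d}$, we use $B_1\le M$. Otherwise, let $p$ be a rescaled element of $\mathcal P_r$. Put $e:=g-p$ and, for each cell $Q$, $z_Q:=\|(|e|-1/\ell)_+\|_{L^2(Q)}$. The infimum of $\sum_Qz_Q^2$ over $p$ is $K_r(f)-1$. On each patch $[e]\le2$. So (4.1) gives $\sup_Q|e|\le2\eta'+C_{\eta'}z_Q$, for any fixed $\eta'>0$ and $r$ small.

On a patch, $g^*-g=\Pi e-e+\Pi\zeta$, where $\Pi$ is the least squares operator and $\zeta$ is the vector of averaged noises, whose variances are at most $1$. By the equivalence of norms on polynomials, $\|\Pi y\|_\infty$ is at most $C$ times the root mean square of $\Pi y$ over the centres. The latter is at most the root mean square of $y$.

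Therefore $\mathbb P\{\|\Pi\zeta\|_\infty>\eta/4\}\le Ce^{-\ell^d/A}=o(h^d)$. Outside this event, and for $\eta'$ small enough,
$$\sup_Q|g^*-g|\le\eta/2+A(z_Q+\bar z),$$
where $\bar z^2$ is the mean of $z_Q^2$ over the patch. The expected number of cells with $\sup_Q|g^*-g|>\eta$ is thus at most $A\sum_Qz_Q^2+o(1)$. Each cell meets a bounded number of blocks, and the lemma follows. $\square$

## 6. Proof of theorem 2

We show that in most blocks the realised design, divided by about $\log(K/\delta)$, must satisfy the hypothesis of lemma 6(b).

Let $g$ be the rescaled version of $f_0$, and let $a:=\log(K/\delta)\to\infty$. Fix a small $\varepsilon>0$. Take $c$ from lemma 4, and then $R$, $U$ and $m_0$ from lemma 6. Tile $\Omega':=I/h$ by $M$ equal blocks, with the sets $\mathcal V_D$ of lemma 6. The realised design is
$$\hat w:=\frac{r^2}{2\sigma^2}\sum_{i\le N}\delta_{t_i},\qquad t_i:=X_i/h,$$
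where $\delta_t$ is the Dirac mass at $t$.

For each pair $v_1,v_2\in\mathcal V_D$, mark a point of $D$ at which $|v_1-v_2|-2\rho$ is maximal. We say that $v\in\mathcal V_D$ is *missed* if the rescaled estimator differs from $g+v$ by more than $\rho$ at some marked point of $D$. Two functions which are not missed differ by at most $2\rho$ on $D$.

Let $\Lambda_v$ be the log-likelihood ratio of $g+v$ to $g$ at time $N$. If the true function equals $g$ on $D$, then for $v\in\mathcal V_D$,
$$\Lambda_v=H_v-\|v\|_{\hat w}^2,\qquad H_v:=\frac r\sigma\sum_{i\le N}v(t_i)\xi_i .$$
Moreover, $\exp(-\varepsilon H_v-\varepsilon^2\|v\|_{\hat w}^2)$ is the value at time $N$ of a positive martingale with mean $1$. So, with probability at least $1-m_0e^{-\varepsilon^2a}$,
$$\Lambda_v\ge-(1+\varepsilon)\|v\|_{\hat w}^2-\varepsilon a\quad\text{for all }v\in\mathcal V_D. \tag{6.1}$$

Call $D$ *exposed* if some missed $v\in\mathcal V_D$ has $\Lambda_v\ge-(1-\varepsilon)a$. Call $D$ *regular* if it is not exposed and (6.1) holds. In a regular block, every missed $v$ satisfies
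$$\|v\|_{\hat w}^2>a':=\frac{1-2\varepsilon}{1+\varepsilon}\,a .$$
Lemma 6(b), applied to $\hat w/a'$, then gives $\hat w(D^\circ)\ge a'\{V_D(g,\rho+c)-\varepsilon|D|\}$.

Let $\mathcal E$ be the event that all but $2\varepsilon M$ blocks are regular. On $\mathcal E$, we sum over the blocks, and use $\sum_DV_D\ge V_{\Omega'}$, lemma 4 and (4.3). This gives
$$\hat w(\Omega')\ge a'\{V_{\Omega'}(g,\rho+c)-C\varepsilon|\Omega'|\}\ge(1-C\varepsilon)\,a\,V_{\Omega'}(g).$$
In other words,
$$N(I)\ge(1-C\varepsilon)\,T_r(f_0,I)\log(K/\delta)\quad\text{on }\mathcal E. \tag{6.2}$$
It remains to bound the probability of $\mathcal E$. Passing to subsequences, we distinguish two cases.

*Case 1: $\log K\le\varepsilon a/2$.* We work under $f_0$. By lemma 6(a), $g+v\in\Sigma_\Omega$. Under $g+v$, the function $v$ is missed with probability at most $m_0^2\delta$, even if the procedure is only honest at each point separately. By a change of measure,
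$$\mathbb P_{f_0}\{D\text{ is exposed}\}\le m_0^3\,\delta e^{(1-\varepsilon)a}=m_0^3Ke^{-\varepsilon a}\to0 .$$
By (6.1) and Markov's inequality, $\mathbb P_{f_0}(\mathcal E)\to1$. This case contains $\tau=0$.

*Case 2: $\log K>\varepsilon a/2$.* Now $K\to\infty$, and $K=o(M)$ because $\tau=o(r)$. Let $q:=c_0K/M$, where $c_0:=1/(4m_0U^2(2R)^d)$. Independently in each block, add each $v\in\mathcal V_D$ to $g$ with probability $q$, these choices being exclusive, and otherwise leave the block unchanged. By lemma 6(a), this defines a prior on $\Sigma$. Let $\mathbb P$ be the joint law of $f$ and of the data.

Each perturbation has squared $L^2$ norm at most $U^2(2R)^d$, and the expected number of perturbations is at most $m_0c_0K$. By Chebyshev's inequality, the rescaled squared distance to $g$ is at most $K-1$ with probability tending to $1$. That is, $\mathbb P\{f\in\Sigma(f_0,\tau)\}\to1$.

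The likelihood is a product over the blocks, whatever the sampling and stopping rules. Hence the posterior is a product too. For a given block, each of the following events has probability $o(1)$:

- the block is perturbed;
- it is unchanged and (6.1) fails;
- its posterior probability of being unchanged is less than $1/2$.

For the last event, Markov's inequality gives the bound $2m_0q$. So, with probability $1-o(1)$, at most $\varepsilon M$ blocks are concerned by one of these events.

Let $n_e$ be the number of exposed blocks among the others. In each of them, some missed $v$ has posterior probability at least $\frac12qe^{-(1-\varepsilon)a}$. If $n_e\ge\varepsilon M$, the posterior probability that the band is correct is therefore at most $e^{-y}$, where $y:=\frac12\varepsilon c_0\delta e^{\varepsilon a}$. By honesty, $(1-e^{-y})\,\mathbb P\{n_e\ge\varepsilon M\}\le\delta$. Since $(1-e^{-y})^{-1}\le1+1/y$, we get $\mathbb P\{n_e\ge\varepsilon M\}\le\delta+o(1)$. Hence
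$$\mathbb P\big(\mathcal E\cap\{f\in\Sigma(f_0,\tau)\}\big)\ge1-\delta-o(1).$$

In both cases, some $f\in\Sigma(f_0,\tau)$ has $\mathbb P_f(\mathcal E)\ge1-\delta-o(1)$. The theorem follows from (6.2), since $\varepsilon$ is arbitrary. $\square$

**Proof of corollary 1.** The lower bound is theorem 2. For the upper bound, use the procedure of section 4 with the rescaled $f_0$ as the guess $g^*$. By (5.5), $B_1\le AK$ on $\Sigma(f_0,\tau)$. So the proof of theorem 1 gives (2.4) with $K$ in place of $K_r(f)$.

Now stop at once with probability $(1-\varepsilon)\delta$, and otherwise run this procedure with error probability $\varepsilon\delta$. The result is honest, and its expected sample size is at most $(1-\delta)(1+C\varepsilon+o(1))T_r(f_0)\log(K/\delta)$. $\square$

## 7. Proof of theorem 3

We first consider a constant tolerance $\rho$ and a cube $D$ whose side tends to infinity.

**Step 1: the zero function.** Let $\gamma:=(\omega/\rho)^{2+d/s}$. We prove that $V_D(0,\rho)/|D|\to\gamma$. The map $v\mapsto z^sv(\cdot/z)$ preserves $[v]$. Hence, for any $\gamma'>0$,
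$$\sup\{v(0):[v]_{\mathbb R^d}\le1,\ \|v\|_2^2\le1/\gamma'\}=\rho\,(\gamma/\gamma')^{s/(2s+d)}. \tag{7.1}$$

If $\gamma'<\gamma$, take $v$ as in (7.1) with $v(0)>\rho$. By considering $\pm v(\cdot-x)$, we see that a certifying measure has $\|v(\cdot-x)\|_w^2>1$ for every $x\in D$. Integrating over $x$ gives $|w|\ge\gamma'|D|$.

If $\gamma'>\gamma$, take $U$ from (4.1) such that $[v]_D\le1$ and $\gamma'\int_Dv^2\le1$ imply $\|v\|_\infty\le U$. Apply lemma 5 with $g=0$ on $\mathbb R^d$ and $\theta:=(\gamma/\gamma')^{s/(2s+d)}$. Let $w$ have density $\gamma'$ on the core and $\gamma'+C_0$ on the rest of $D$. For $v\in\mathcal B_D(0,w)$, (7.1) applied to the translates of $\pm\theta\chi_Dv$ gives $|v|\le\rho$ on the core. The same holds outside the core, by the definition of $C_0$. So $w$ certifies $0$, and $|w|/|D|\to\gamma'$.

**Step 2: affine functions.** Let $s=d=1$ and $P(t):=\beta t$ with $|\beta|<1$. We prove that $V_D(P,\rho)/|D|\to\gamma:=\frac32(1-\beta^2)\rho^{-3}$. Consider the tents
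$$v^\pm_{x,z}(t):=\pm\big(z-|t-x|\mp\beta(t-x)\big)_+,\qquad\|v^\pm_{x,z}\|_2^2=\frac{2z^3}{3(1-\beta^2)}.$$
The functions $P+v^\pm_{x,z}$ are 1-Lipschitz. Conversely, if $P+v$ is 1-Lipschitz and $\pm v(x)\ge z$, then $|v|\ge|v^\pm_{x,z}|$. So the density $\gamma$, increased by $C_0$ within a bounded distance of the ends of $D$, certifies $P$. This gives the upper bound.

For the lower bound, an average over $x$ is not enough, because the two tents lean in opposite directions. We use a maximum principle. Let $w$ certify $P$ and put $\bar w:=|w|/|D|$. Let $w^{\rm per}\ge w$ be the sum of the translates of $w$ by multiples of $|D|$. Let $F$ be a continuous periodic solution of $F''=w^{\rm per}-\bar w$, and let $x\in D$ be a maximum point of $F$.

We have $F'(x-)\ge0\ge F'(x+)$, while $F'(x+)-F'(x-)=w^{\rm per}\{x\}\ge0$. So $x$ is not an atom, and $F'(x)=0$. By Taylor's formula, for every $y>0$,
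$$\int_{t>x}(y-|t-x|)_+\,dw^{\rm per}(t)-\frac{\bar wy^2}2=F(x+y)-F(x)\le0 .$$
Integrating in $y$, we get
$$\int_{t>x}(y-|t-x|)_+^2\,dw^{\rm per}(t)\le\frac{\bar wy^3}3 .$$
The same holds for $t<x$. Each half of a tent is a multiple of some $(y-|t-x|)_+$. Hence $\|v^\pm_{x,z}\|_w^2\le\bar w\|v^\pm_{x,z}\|_2^2$ for both signs and every $z$.

If $\bar w<\gamma$, there is therefore $z>\rho$ such that both functions $P+v^\pm_{x,z}$ belong to $\mathcal B_D(P,w)$. They differ by $2z>2\rho$ at $x$, which is a contradiction. Hence $|w|\ge\gamma|D|$.

**Step 3: conclusion.** Tile $I/h$ by blocks, and let $D(x)$ be the block containing $x/h$. Fix $R$ and let $r\to0$. For almost every $x$, the tolerance on $D(x)$ converges uniformly to $\rho(x)$, and $g$ is within $o(1)$ of a polynomial on $D(x)$. In case (i) this polynomial has degree at most $k$. In case (ii) it is affine, with slope $f'(x)/L$.

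Now $V_D$ is unchanged by adding a polynomial of degree at most $k$, and it is monotone in the tolerance. So lemma 2, used in both directions, and steps 1 and 2 give
$$\lim_{R\to\infty}\limsup_{r\to0}\Big|\frac{V_{D(x)}(g)}{|D(x)|}-\gamma(x)\Big|=0\quad\text{for almost every }x.$$
The ratio is bounded by $C_0$. By dominated convergence and lemma 1, $h^dV_{I/h}(g)\to\int_I\gamma$. This is the formula for $T_r(f,I)$.

For the last assertion, theorem 2 with $\tau=0$ gives $\liminf\mathbb E_fN(I)/\mathbb E_fN\ge\int_I\gamma/\int\gamma$ for every cube. Applying this to finitely many disjoint cubes which nearly fill the complement of $I$ gives the reverse inequality. $\square$

## 8. Proof of theorem 4

**Upper bound.** We use the blocks, the sketches and the guess of section 4, with $\varepsilon=1/8$. The observations for the guess are part of the first batch. In batch $j$, each block not yet cleared receives $J_j:=\lceil16\log_{m+1-j}M\rceil$ sketches. It is *cleared* if more than half of them agree with $g^*$. The procedure answers $g^*$ if all blocks are cleared, and abstains otherwise. It also abstains if a batch would bring the cost above twice that of the first batch. The budget is thus $O(n_r\log_m(1/r))$.

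If $g^*$ is not within $\rho$ of $g$, some block has $\sup|g^*-g|>3\eta$. This block is cleared with probability at most $\sum_je^{-J_j/8}$, which is at most $\delta$ for $r$ small. So the procedure is honest.

If $f$ is smoother, lemma 3 gives $\mathbb P\{B_1=0\}\to1$. On this event, a block survives batch $j$ with probability at most $e^{-J_j/8}\le(\log_{m-j}M)^{-2}$, where $\log_0M:=M$. Hence batches $2,\dots,m$ use $o(M)$ sketches on average, and some block survives batch $m$ with probability at most $1/M$. So the procedure answers with probability tending to $1$.

**Lower bound.** Choose $\lambda<1$ with $[f_0]\le\lambda L$, and let $g$ be the rescaled $f_0$. Take $M\asymp h^{-d}$ translates $\psi_1,\dots,\psi_M$ of $\psi$ with disjoint supports in $\Omega$. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws under $g$ and under $g+\psi_j\in\Sigma_\Omega$. Let $E$ be the event that the procedure returns a band containing $g$. Then $\mathbb P_0(E)\ge1-2\delta$ and $\mathbb P_j(E)\le\delta$.

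Let $S_j^t$ be the value of $\|\psi_j\|_{\hat w}^2$ after $t$ batches, and let $L_j^t$ be the corresponding likelihood ratio. Note that $S_j^t$ is known before batch $t$ is observed. If the budget is $n$, then $\sum_jS_j^m\le My$ for a number $y\asymp n/n_r$. Put
$$\kappa:=\frac{1-3\delta}{2m},\qquad y_0:=0,\qquad y_t:=y\kappa^{-2}e^{2y_{t-1}}.$$
Under $\mathbb P_0$, the process $(L_j^t)^2e^{-2S_j^t}$ is a martingale with mean $1$. By the Cauchy–Schwarz inequality,
$$\mathbb P_j\{S_j^{t-1}\le y_{t-1},\ S_j^t>y_t\}\le e^{y_{t-1}}\,\mathbb P_0\{S_j^t>y_t\}^{1/2}.$$
By Jensen's and Markov's inequalities, the mean over $j$ of the right-hand side is at most $e^{y_{t-1}}(y/y_t)^{1/2}=\kappa$. Hence
$$\frac1M\sum_j\mathbb P_j\{S_j^m>y_m\}\le m\kappa .$$

Let $\tilde L_j$ be the likelihood ratio stopped just before the first observation which makes $\|\psi_j\|_{\hat w}^2$ exceed $y_m$. Under $\mathbb P_0$ it has mean $1$ and second moment at most $e^{2y_m}$. The $\tilde L_j$ are uncorrelated, because each observation affects at most one of them. The probability measure $\tilde L_j\mathbb P_0$ coincides with $\mathbb P_j$ on $\{S_j^m\le y_m\}$. Therefore
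$$1-2\delta\le\mathbb P_0(E)\le\frac1M\sum_j\mathbb E_0(\tilde L_j\mathbf 1_E)+\frac{e^{y_m}}{\sqrt M}\le\delta+m\kappa+\frac{e^{y_m}}{\sqrt M}.$$
This gives $y_m\ge\frac13\log M$ for $r$ small. For $t\ge2$ we have $y_t=y_1e^{2y_{t-1}}\le e^{3y_{t-1}}$. It follows that $y\kappa^{-2}=y_1\ge(\frac13-o(1))\log_mM$, which proves (ii). $\square$

The same bumps show that the order $n_r$ cannot be improved by any honest sequential procedure when $\delta<1/2$ is fixed. Indeed, $\mathbb E_0\|\psi_j\|_{\hat w}^2$ is the Kullback divergence between $\mathbb P_0$ and $\mathbb P_j$. It is at least $(1-2\delta)\log\frac{1-\delta}\delta$, since now $\mathbb P_0(E)\ge1-\delta$ and $\mathbb P_j(E)\le\delta$. Summing over $j$ gives $\mathbb E_{f_0}N\ge c\,n_r$.

## References

Agarwal, A., Agarwal, S., Assadi, S. and Khanna, S. (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*.

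Bertin, K. (2004). Minimax exact constant in sup-norm for nonparametric regression with random design. *J. Statist. Plann. Inference* 123.

Bull, A. D. (2013). Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.* 41.

Castro, R. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20.

Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *NIPS*.

Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.

Degenne, R. and Koolen, W. M. (2019). Pure exploration with multiple correct answers. *NeurIPS*.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99.

Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* 77.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.

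Genovese, C. and Wasserman, L. (2008). Adaptive confidence bands. *Ann. Statist.* 36.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* 38.

Haupt, J., Castro, R. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* 57.

Hoffmann, M. and Nickl, R. (2011). On adaptive inference and confidence bands. *Ann. Statist.* 39.

Kiefer, J. and Sacks, J. (1963). Asymptotically optimum sequential inference and design. *Ann. Math. Statist.* 34.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to an exact constant. *Theory Probab. Appl.* 38.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Malloy, M. L. and Nowak, R. (2014). Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory* 60.

Zhao, R. (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
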